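# Can any voting rule avoid the candidate of minimal social utility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a ranked voting rule can avoid the candidate of minimal social utility in Euclidean spatial models with $m\ge3$ candidates. A candidate's cost is their average distance to the voters. With complete ballots and at least two dimensions, every deterministic rule can elect a candidate whose cost is arbitrarily close to twice that of *every* rival. The factor 2 is optimal: anti-plurality attains it, whereas the factor for instant runoff voting (IRV) is 3. We also determine the exact trade-off between this factor and metric distortion. With three candidates and at most a share $\beta$ of bullet votes, the optimal factor is $(4+\beta)/(2-\beta)$. Finally, suppose that many voters and $m$ candidates are drawn from a common planar distribution. In the worst case over distributions, no rule, even a randomized one, avoids the weakest candidate better than a lottery does.

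*Keywords:* instant runoff voting, anti-plurality, weak candidate, spatial models, metric distortion

## 1. Introduction

This article asks whether any ranked voting rule can avoid the weakest candidate in a spatial election, and how close the best rule comes. The question comes from McCune and Wilson [11]. They estimate how often IRV elects the candidate of minimal social utility in three-candidate elections, and find rates above 20% in some polarized two-dimensional models with bullet votes. They ask which rules minimize this probability, and how the amount of ballot truncation matters. We answer worst-case versions of both questions.

A Borda loser can be read off the ballots and then avoided. Social utility cannot be read off the ballots, so there may be limits that bind every rule. We measure both the severity and the frequency of failure. For severity we use the *weakness ratio*, the worst-case ratio of the winner's cost to the cost of the winner's *costliest* rival. Our main results are as follows. Ballots are complete, and rules deterministic, unless stated otherwise.

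* For $m\ge3$ candidates in dimension at least two, every rule has weakness ratio at least 2. Anti-plurality, which elects a candidate with the fewest last-place votes, has ratio exactly 2 (Propositions 1 and 2).
* For a large electorate and any rule, even a randomized one, there is a planar mixture of normal distributions under which the rule elects the weakest candidate with probability at least $1/m-\varepsilon$ (Proposition 3). On the line, anti-plurality never elects a uniquely weakest candidate.
* With three candidates, dimension at least two, and at most a share $\beta$ of bullet votes, the optimal ratio is $(4+\beta)/(2-\beta)$. At the rate $\beta=0.35$ used in [11] this is $29/11\approx2.64$, while the ratio of IRV is 5 (Propositions 4 and 5).
* For $m\ge3$ in dimension at least two, weakness ratio $\omega$ and distortion $\delta$ can be guaranteed together exactly when $\omega\ge2$, $\delta\ge3$ and $(\omega-1)(\delta-1)\ge4$ (Proposition 7).

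Three bodies of earlier work are relevant. The first studies particular rules under spatial distributions. It includes the utility simulations of Merrill [12] and of [11], and the analysis of IRV on the line by Tomlinson, Ugander and Kleinberg [14].

The second is the theory of metric distortion of Anshelevich et al. [1], which compares the winner with the *best* candidate. Distortion 3 is unavoidable for deterministic rules [1] and is attainable [6, 8]. Cheng, Dughmi and Kempe [5] study distortion when the candidates are drawn from the electorate. A lower bound on distortion needs only one good rival. A lower bound on the weakness ratio needs all rivals to be good at once, and the optimal constant and rule turn out to be different.

The third combines distortion with other objectives. Chen, Li and Wang [4] select one candidate to *discard* and compare that choice with the best one to discard. Kizilkaya and Kempe [9] balance distortion against the protection of minorities. The hyperbola in Proposition 7 also appears in the work of Berger et al. [2] on voting with predictions. Our construction there removes some candidates and then applies a rule of distortion 3, a device used by Gkatzelis, Latifian and Shah [7]. We have not found the weakness ratio in earlier work.

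Section 2 gives definitions and two basic lemmas. Sections 3 and 4 treat complete and partial ballots. Section 5 discusses familiar rules, distortion and non-Euclidean spaces, and Section 6 concludes. Two longer calculations are in the Appendix.

## 2. Preliminaries

An election has $n$ voters and $m\ge3$ candidates. A *rule* selects one winner from each preference profile, for every $n$. Our bounds for named rules hold under any tie-breaking.

A *placement* of a profile in $\mathbb R^d$ gives a position to each voter and a distinct position to each candidate. Each voter must be strictly closer to the candidates they rank higher. We identify people with their positions. The *cost* of a candidate $A$ is
$$SC(A)=\frac1n\sum_v|v-A|.$$
The candidate of minimal social utility in [11] is the candidate of largest cost.

Fix $m$ and $d$. Writing $A$ for the winner under a rule $f$, we define the **weakness ratio** and the **distortion** by
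$$W(f)=\sup\frac{SC(A)}{\max_{B\ne A}SC(B)},\qquad D(f)=\sup\frac{SC(A)}{\min_B SC(B)}.$$
The suprema are over all profiles and placements, with $0/0=1$. Always $W(f)\ge1$, since the candidates may be nearly coincident. Moreover $W(f)>1$ exactly when $f$ can elect a candidate who is the unique minimizer of social utility.

A *bullet vote* names only the voter's closest candidate. A complete ballot *vetoes* its last choice, and a bullet vote vetoes every candidate it does not name. Ballots are complete except in Lemma 2 and Proposition 4 and 5.

The first lemma is standard [1] and holds in any metric space.

**Lemma 1.** *If at least a share $\theta>0$ of the voters is closer to $A$ than to $B$, then $SC(A)\le(2/\theta-1)\,SC(B)$.*

*Proof.* These voters are at distance at least $|A-B|/2$ from $B$, so $|A-B|\le2SC(B)/\theta$. The triangle inequality, applied to the other voters, gives $SC(A)\le SC(B)+(1-\theta)|A-B|$. ∎

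**Lemma 2.** *Suppose that a share $\lambda<1$ of the ballots in a three-candidate profile vetoes $A$. There are planar placements in which the ratio of $SC(A)$ to the cost of each rival tends to $(1+\lambda)/(1-\lambda)$.*

*Proof.* Put $A$ at $(-1,0)$ and the rivals at $(\cos\varepsilon,\pm\sin\varepsilon)$. Place each voter who vetoes $A$ at their first choice. The three perpendicular bisectors meet at the origin and cut out six sectors, one for each ranking. Place every other voter in a suitable sector, within $\varepsilon$ of the origin. As $\varepsilon\to0$, the cost of $A$ tends to $1+\lambda$ and the other two costs tend to $1-\lambda$. ∎

**Example 1.** The first example of [11] has 6 ballots $A\succ B\succ C$, 8 ballots $B\succ C\succ A$, 4 ballots $C\succ A\succ B$ and one ballot $C\succ B\succ A$. IRV elects $A$, who is last on 9 of the 19 ballots. By Lemma 2, $A$ may cost nearly $2.8$ times as much as each rival. Anti-plurality elects $B$.

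## 3. Results for Complete Ballots

### 3.1. How weak can the winner be?

The lower bound needs only two voters.

**Proposition 1.** *If $m\ge3$ and $d\ge2$, every deterministic rule has $W\ge2$.*

*Proof.* Let voter $u$ rank $C_1\succ\dots\succ C_m$ and let voter $v$ rank the candidates in reverse. Suppose the rule elects $C_j$. Put $u$ and $v$ at distance 1 in the plane, and let $0<\varepsilon<1/(2m)$.

For $i<j$, put $C_i$ on the segment $uv$ at distance $i\varepsilon$ from $u$. For $i>j$, put $C_i$ on the segment at distance $(m+1-i)\varepsilon$ from $v$. Put $C_j$ at distance $1-m\varepsilon$ from both voters. The distances from $u$ increase strictly with $i$ and those from $v$ decrease strictly, so this is a placement. The winner has cost $1-m\varepsilon$ and every rival has cost $1/2$. ∎

The matching upper bound rests on Ptolemy's inequality, which holds for any four points of $\mathbb R^d$:
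$$|v-P|\,|B-C|\le|v-B|\,|P-C|+|v-C|\,|P-B|.$$
For $B\ne C$ it implies that
$$|v-P|\le|v-B|+|v-C|\quad\text{whenever}\quad|P-B|,\,|P-C|\le|B-C|.\tag{1}$$

Given distinct points $A,B,C$, set
$$z=|B-C|,\qquad x=\max\{|A-B|,z\},\qquad y=\max\{|A-C|,z\}.$$
Label $B$ and $C$ so that $x\le y$. Then $z\le x\le y\le x+z$. Define
$$g(v)=|v-A|-|v-B|-|v-C|,$$
$$G=x-z+\frac{z(y-z)}x,\qquad h_B=\frac{y^2-z^2}{2x},\qquad h_C=\frac{x^2-z^2}{2y}.$$
The next lemma shows that the excess $g$ of any one voter is offset by two others, one preferring $A$ to $B$ and one preferring $A$ to $C$.

**Lemma 3.**

1. *$g(v)\le G$ for every $v$.*
2. *If $|v-A|\le|v-B|$ then $g(v)\le-h_B$. If $|v-A|\le|v-C|$ then $g(v)\le-h_C$.*
3. *We have*
$$h_B+h_C-G=\frac{(y-z)^2}{2x}+\frac{(x-z)(x+z-2y)}{2y}\ge0.$$

*Proof.* For part 1, let $A'=B+(z/x)(A-B)$. Then $|A'-B|\le z$ and $|A-A'|=x-z$. By convexity,
$$|A'-C|\le(1-z/x)z+(z/x)y=z+z(y-z)/x.$$
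If $|A'-C|\le z$, put $P=A'$. Otherwise let $P$ be the point of the segment $CA'$ at distance $z$ from $C$. Both ends of that segment are within $z$ of $B$, so $P$ is too. In either case $P$ satisfies the hypothesis of (1), and $|A-P|\le G$. Hence $g(v)\le G$.

For part 2, suppose $|v-A|\le|v-B|$, so that $g(v)\le-|v-C|$. If $y=z$ we are done. Otherwise $y=|A-C|$. The function $t\mapsto|t-A|^2-|t-B|^2$ is affine, with gradient of length $2|A-B|\le2x$. It is at most 0 at $v$ and equals $y^2-z^2$ at $C$. Thus $|v-C|\ge h_B$. The other statement follows in the same way.

The identity in part 3 is a direct expansion. Put $r=x-z$ and $s=y-z$. Since $x\le y$, the right side is at least $(s^2+r^2-2rs)/(2y)\ge0$. ∎

**Proposition 2.** *Let $m\ge3$, and let $A$ have the fewest last-place votes. In any Euclidean placement, if $B$ and $C$ are two rivals of $A$ that are farthest apart, then*
$$SC(A)\le SC(B)+SC(C).$$
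*Thus anti-plurality has the optimal ratio $W=2$ for every $d\ge2$. For $d=1$ it has $W=1$.*

*Proof.* We show that $\sum_v g(v)\le0$. Suppose $\ell$ voters rank $A$ last. At least $\ell$ voters rank $B$ last, and at least $\ell$ rank $C$ last. Form $\ell$ disjoint triples, each containing one voter of each kind. By Lemma 3, each triple contributes at most $G-h_B-h_C\le0$.

Any remaining voter $v$ ranks some rival $P\ne A$ last. By the choice of $B$ and $C$, the point $P$ satisfies the hypothesis of (1). Therefore
$$|v-A|\le|v-P|\le|v-B|+|v-C|,$$
and $g(v)\le0$. This proves the inequality.

On the line, only the two outermost candidates can be ranked last. Since $m\ge3$, some candidate has no last-place votes, and so $A$ has none. If $A$ is outermost, every voter prefers $A$ to the other outermost candidate. If not, convexity of $SC$ shows that one of the outermost candidates costs at least as much as $A$. ∎

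### 3.2. How often is the weakest candidate elected?

We now draw voters and candidates independently from one distribution, as in the simulations of [11]. A lottery among the candidates elects a uniquely weakest one with probability at most $1/m$. In the plane, no rule has a better guarantee.

**Proposition 3.** *Let $m\ge3$ and $\varepsilon>0$. For all sufficiently large $n$ and every rule, deterministic or randomized, there is a finite mixture $\mu$ of normal distributions on $\mathbb R^2$ with the following property. When $n$ voters and $m$ candidates are drawn independently from $\mu$, the winner is the unique candidate of minimal social utility with probability at least $1/m-\varepsilon$.*

*Proof.* We construct electorates that generate the same ballots but realize every possible order of costs.

**Step 1: Equal costs.** Fix $N\ge3$ with $m^2/N<\varepsilon/3$. For distinct points $p_1,\dots,p_N$, the matrix $M_{ij}=|p_i-p_j|$ is nonsingular by a theorem of Schoenberg [13]. For a regular $N$-gon on the unit circle, $M^{-1}\mathbf 1$ is a positive constant vector.

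Move the vertices slightly along the circle so that none is equidistant from two others. This requires avoiding only finitely many linear conditions on their angles. By continuity, normalizing $M^{-1}\mathbf 1$ gives a probability vector $w$ with $0<w_i<2/N$. The numbers $S_i=\sum_jw_j|p_i-p_j|$ are then all equal.

**Step 2: Arbitrary order of costs.** Keep $w$ fixed and move each $p_i$ to $(1+t\xi_i)p_i$, where $\xi\in\mathbb R^N$. At $t=0$, the derivative of $S_i$ is
$$(J\xi)_i=\tfrac12\sum_jw_jM_{ij}(\xi_i+\xi_j).$$
We have
$$\sum_iw_i\xi_i(J\xi)_i=\tfrac12\sum_{i<j}w_iw_jM_{ij}(\xi_i+\xi_j)^2.$$
Since $N\ge3$, this is positive for $\xi\ne0$. So $J$ is invertible.

For a permutation $\pi$ of $1,\dots,N$, take $\xi=J^{-1}(\pi(1),\dots,\pi(N))$ and a small $t>0$. The new values $S_i$ are strictly ordered according to $\pi$. Each point still ranks all the points in the same order of distance as before. Let $\mu_\pi$ give mass $w_i$ to the new $i$th point.

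**Step 3: Averaging.** Choose $\pi$ uniformly. Independently give each voter and each candidate a label drawn from $w$, and place them at the corresponding points of $\mu_\pi$. With probability at least $1-m^2/N$, the candidates have distinct labels. In that case the profile depends only on the labels, so the winner is independent of $\pi$ given the labels. The winner's label therefore has the largest $\pi$-value among the candidates with conditional probability $1/m$.

There are finitely many permutations. By the law of large numbers, for all large $n$ the actual costs of the $N$ points are strictly ordered according to $\pi$ with probability at least $1-\varepsilon/3$. Hence, for some fixed $\pi$, the candidates have distinct labels and the winner is uniquely weakest with probability at least $1/m-2\varepsilon/3$.

Finally, replace each atom of $\mu_\pi$ by a normal distribution with covariance $\sigma^2I$. All comparisons on the event just described are strict. For fixed $n$, they are preserved with probability tending to 1 as $\sigma\to0$. ∎

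The distribution in Proposition 3 depends on the rule, and its cost differences may be very small. The weakness ratio, in contrast, takes the size of the differences into account.

## 4. Results for Partial Ballots

In this section $m=3$ and $d\ge2$. For $\beta\in[0,1]$, let $W_\beta$ be the weakness ratio over profiles in which at most a share $\beta$ of the ballots are bullet votes. In [11] the bullet voters are chosen at random, whereas here they are arbitrary.

The *fewest-vetoes rule* elects a candidate vetoed by the fewest ballots. Equivalently, it maximizes the number of first- and second-place rankings. This is the second-round Bucklin count, used even when some candidate has a first-round majority.

**Proposition 4.** *For $m=3$ and $d\ge2$, every deterministic rule satisfies*
$$W_\beta\ge\frac{4+\beta}{2-\beta},$$
*and the fewest-vetoes rule attains equality.*

*Proof of the lower bound.* Take a rational $\beta'\le\beta$. Give each candidate a share $\beta'/3$ of bullet votes, and divide the other ballots equally among $A\succ B\succ C$, $B\succ C\succ A$ and $C\succ A\succ B$. Whoever wins is vetoed by a share $(1+\beta')/3$. Lemma 2 gives the ratio $(4+\beta')/(2-\beta')$, and we let $\beta'\to\beta$. ∎

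The upper bound refines the proof of Proposition 2 and is given in Appendix A.

**Proposition 5.** *For $m=3$ and $d\ge2$, IRV has $W_\beta=(3+e)/(1-e)$, where $e=\min\{\beta,1/3\}$.*

*Proof.* The exhausted ballots are bullet votes for the eliminated candidate, so their share is at most $e$. The winner is therefore preferred to some rival by a share of at least $(1-e)/2$. This also holds if the winner has a first-round majority. Lemma 1 gives the upper bound.

For the lower bound, take a rational $e'\in[0,e]$ with $e'<1/3$, and let a share $e'$ cast bullet votes for $C$. Divide the other voters almost equally between $A\succ B\succ C$ and $B\succ C\succ A$, with slightly more of the former. Then $A$ wins and is vetoed by a share close to $(1+e')/2$. Apply Lemma 2 and let $e'\to e$. ∎

## 5. Discussion

We return to complete ballots, and consider how familiar rules compare with the optimum, what the optimum costs in distortion, and whether Euclidean geometry matters.

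### 5.1. Comparison of familiar voting methods

**Proposition 6.** *For all $m\ge3$ and $d\ge1$, IRV and the Borda count have $W=3$, plurality has $W=2m-1$, and every Condorcet method has $W\ge3$.*

*Proof.* The IRV winner is preferred to some rival by at least half the voters. So is the Borda winner, whose score is at least the average. The plurality winner is preferred to every rival by a share of at least $1/m$. Lemma 1 gives the upper bounds.

For the lower bounds, put $A$ at 0 and $B_i$ at $2+i\varepsilon$ for $1\le i<m$. Put a share $q$ of the voters at 1 and the rest in $[2,2+m\varepsilon]$. As $\varepsilon\to0$,
$$SC(A)\to2-q,\qquad SC(B_i)\to q.\tag{2}$$
If the second group is at $2+m\varepsilon$, the two groups have opposite rankings. Then IRV, Borda and every Condorcet method elect $A$ when $q>1/2$. If the second group is divided equally among the points $B_i$, plurality elects $A$ when $q>1/m$. Let $q$ decrease to these thresholds. ∎

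For $m=3$ and $d\ge2$, anti-plurality is the only optimal positional scoring rule. Indeed, consider scores $(1,s,0)$ with $0\le s<1$. Let a share $q$ rank $A$ first and the rest rank $A$ last, with each group split equally between the two orders of the rivals. Then $A$ wins when $q>(1+s)/3$, and Lemma 2 gives $W\ge6/(1+s)-1>2$.

### 5.2. Avoiding the worst versus selecting the best

Anti-plurality has unbounded distortion [1], so Proposition 2 alone does not recommend it. We now determine how much distortion a small weakness ratio forces. We use the theorem [6, 8] that, for any number of candidates, there is a deterministic rule with distortion at most 3 in every metric space. Plurality Veto [8] is such a rule.

**Proposition 7.** *Let $m\ge3$. Put $\omega_0=1$ if $d=1$ and $\omega_0=2$ if $d\ge2$. For real numbers $\omega$ and $\delta$, there is a deterministic rule with $W\le\omega$ and $D\le\delta$ if and only if*
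$$\omega\ge\omega_0,\qquad\delta\ge3,\qquad(\omega-1)(\delta-1)\ge4.$$

*Proof.* Suppose such a rule exists. Then $\omega\ge\omega_0$ by Proposition 1. Also $\delta\ge3$, by the two-candidate example on the line in [1], with the other candidates placed far away.

For the third condition, take a rational $q$ with $0<q<2/(\omega+1)$. Let a share $q$ rank $A\succ B_1\succ\dots\succ B_{m-1}$, and let the rest rank $B_1\succ\dots\succ B_{m-1}\succ A$. This profile arises in (2) when the second group is at $B_1$. Since $(2-q)/q>\omega$, the rule must elect some $B_i$.

Now move the first group to 0 and the second to $1+m\varepsilon$. The profile is unchanged, but $SC(A)\to1-q$ and $SC(B_i)\to1+q$. Hence $\delta\ge(1+q)/(1-q)$. Letting $q\to2/(\omega+1)$ shows that $\omega>1$ and $\delta\ge1+4/(\omega-1)$.

For the converse we may assume $1<\omega\le3$. Put $\theta=2/(\omega+1)$. Call a candidate $X$ *admissible* if at least one of the following holds:

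* a share of at least $\theta$ prefers $X$ to some rival;
* $X$ has the fewest last-place votes in the profile restricted to some three candidates that include $X$.

Admissible candidates exist, by the second condition. By Lemma 1 and Proposition 2, each of them costs at most $\omega$ times as much as some rival. Apply Plurality Veto to the profile restricted to the admissible candidates, and call the winner $A$. This rule has $W\le\omega$.

Let $O$ be a candidate of least cost. If $O$ is admissible, then $SC(A)\le3\,SC(O)$. Otherwise more than a share $1-\theta$ prefers $A$ to $O$, and Lemma 1 gives
$$SC(A)\le\Big(1+\frac4{\omega-1}\Big)SC(O).$$
Both factors are at most $\delta$. ∎

Thus, for $d\ge2$, a rule with the optimal weakness ratio 2 can have distortion 5 and no less. A rule with the optimal distortion 3 must have weakness ratio 3.

### 5.3. Differences among the spaces

The optimal weakness ratio is 1 on the line and 2 in every higher dimension. Proposition 2 uses Ptolemy's inequality, and the triangle inequality alone does not suffice.

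**Proposition 8.** *If placements in arbitrary metric spaces are allowed, the optimal weakness ratio of a deterministic rule for three candidates is $\sqrt5$.*

*Proof of the lower bound.* Let a share $\ell$ rank $B\succ C\succ A$. Divide the other voters equally between $B\succ A\succ C$ and $C\succ A\succ B$. If $B$ or $C$ wins, Lemma 2 gives the ratio $(3-\ell)/(1+\ell)$.

If $A$ wins, space the candidates equally around a circle of circumference 6, with arc length as the distance. Put the first group near the midpoint of the short arc $BC$, slightly toward $B$. Put each other voter near their first choice, slightly toward $A$. In the limit $SC(A)=2+\ell$ and $SC(B)=SC(C)=1$. Both ratios tend to $\sqrt5$ as $\ell\to\sqrt5-2$. ∎

The upper bound is proved in Appendix B.

## 6. Conclusion

With complete ballots on the line, anti-plurality always avoids a uniquely weakest candidate. In the plane no ranked rule does, and in the worst case no rule beats a lottery in how often it succeeds. The severity of failure can still be reduced, from the factor 3 of IRV to a factor 2 and no further. These are worst-case statements. They are consistent with the low rates found for most models in [11], and they do not identify the best rule for any one of those models.

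Two questions remain for $m\ge4$. One is the optimal ratio with bullet votes. The other is the optimal ratio in general metric spaces. It lies in $[2,\sqrt5]$, by Proposition 1 and by applying Proposition 8 to any three of the candidates.

## Appendix A: The upper bound in Proposition 4

Put
$$\rho=\frac{4+\beta}{2-\beta},\qquad\kappa=\frac\rho2-1=\frac{3\beta}{4-2\beta},\qquad\lambda_0=\frac{1+\beta}3.$$
Let $A$ be the winner, and use the notation and labeling of Lemma 3.

**Step 1: Three classes of voters.** Let $U$ be the voters who veto $A$. Let $V$ be the voters outside $U$ who veto $B$. Let $T$ be the rest, who cast complete ballots with $C$ last. Denote the shares of $U$ and $V$ by $\lambda$ and $\nu$.

The three veto shares sum to at most $1+\beta$, so $\lambda\le\lambda_0$. Everyone who vetoes $B$ is in $V$ or casts a bullet vote for $C$. Since $A$ has the fewest vetoes, $\lambda\le\nu+\beta$.

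If $T$ has share at least $1-\lambda_0$, Lemma 1 gives $SC(A)\le\rho\,SC(C)$. We may therefore assume that $\lambda+\nu>\lambda_0$, which implies $\nu>(1-2\beta)/6$.

**Step 2: A linear bound.** Write $S(v)=|v-B|+|v-C|$. We always have $S\ge z$. Voters in $V$ prefer $A$ to $B$, so $S\ge y$ on $V$. Similarly, $S\ge x$ on $T$.

The triangle inequality gives $2|v-A|\le S+x+y$. Together with Lemma 3, this yields
$$g\le\Gamma:=\min\{G,\,(x+y-z)/2\}.$$
Since $y\le x+z$, we have
$$0\le\Gamma\le x,\qquad h_C\ge\frac{x-z}2,\qquad\Gamma-h_C\le\frac y2.\tag{3}$$
Put $\Delta=h_B+h_C-\Gamma$. By part 3 of Lemma 3, $\Delta\ge0$ and
$$\Delta+3h_C\ge\frac{(y-z)^2}{2x}+\frac{(x-z)(4x+4z-2y)}{2y}\ge\frac{(y-z)^2}{2x}.\tag{4}$$

On the three classes, $|v-A|-\rho S/2=g-\kappa S$ is at most
$$\alpha_U=\Gamma-\kappa z,\qquad\alpha_V=-h_B-\kappa y,\qquad\alpha_T=-h_C-\kappa x,$$
respectively. It suffices to show that
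$$\Phi(\lambda,\nu):=\lambda\alpha_U+\nu\alpha_V+(1-\lambda-\nu)\alpha_T\le0,$$
because this gives $SC(A)\le\rho\,(SC(B)+SC(C))/2$. Since $\alpha_U\ge\alpha_T\ge\alpha_V$, the function $\Phi$ is nondecreasing in $\lambda$ and nonincreasing in $\nu$.

**Step 3: The case $\beta\ge1/2$.** Here $\kappa\ge1/2$, and $\Phi(\lambda,\nu)\le\Phi(\lambda_0,0)$. By (3),
$$3\Phi(\lambda_0,0)\le(1+\beta)(x-\kappa z)-(2-\beta)\Big(\frac{x-z}2+\kappa x\Big)=z\Big(\frac{2-\beta}2-(1+\beta)\kappa\Big)\le0.$$

**Step 4: The case $\beta<1/2$.** Put $\gamma=1-2\beta$ and $\nu'=\min\{\nu,\gamma/3\}$. By Step 1, $\nu'\in[\gamma/6,\gamma/3]$ and $\lambda\le\nu'+\beta$. Hence $\Phi(\lambda,\nu)\le\Phi(\nu'+\beta,\nu')$. The last expression is affine in $\nu'$, so we check the two endpoints.

At $\nu'=\gamma/3$, using (3) and $x+z\ge y$,
$$3\Phi=-\gamma\Delta+3\beta(\Gamma-h_C)-\kappa\big[(1+\beta)(x+z)+\gamma y\big]\le\frac{3\beta y}2-\kappa(2-\beta)y=0.$$

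At $\nu'=\gamma/6$,
$$6\Phi=-\gamma(\Delta+3h_C)+6\beta(\Gamma-h_C)-\kappa\big[(1+4\beta)z+\gamma y+(4-2\beta)x\big].$$
By (3), the middle term is at most $3\beta y=\kappa(4-2\beta)y$. Put $t=y-x\le z$. The last two terms together are then at most
$$\kappa\big[(4-2\beta)t-(1+4\beta)z-\gamma y\big]\le\kappa\gamma(2t-x)\le\kappa\gamma\frac{t^2}x\le\gamma\frac{(y-z)^2}{2x}.$$
The final inequality uses $\kappa\le1/2$ and $0\le t\le y-z$. Now (4) gives $\Phi\le0$. ∎

## Appendix B: The upper bound in Proposition 8

We keep the notation $|v-A|$ for distance. Put $\rho=\sqrt5$ and $t=(\rho-1)/(\rho+1)$, so that $1-2t=\rho-2<t$.

For a given candidate, let $F$ and $L$ be the shares of first- and last-place votes. Let $N$ be the smaller of the two shares preferring that candidate to a rival, so $N\ge F$. Write $a_+=\max\{a,0\}$. The rule elects any candidate satisfying
$$L\le t\qquad\text{and}\qquad L-F+(L-N)_+\le\rho-2.\tag{5}$$

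**Step 1: Such a candidate exists.** The three values of $L-F$ sum to zero. There are three cases.

* If no candidate has $L>t$, choose one with $L\le F$.
* If two candidates have $L>t$, the third has $L<1-2t=\rho-2$ and $N>t>L$, and so satisfies (5).
* If exactly one candidate has $L>t$, that candidate has $L-F\ge2L-1>2-\rho$. One of the other two therefore has $L-F\le(\rho-2)/2$. This candidate satisfies (5), because $(L-N)_+\le(L-F)_+$.

**Step 2: The cost bound.** Let $A$ satisfy (5). Define $x\le y$ and $z$ as in Section 3.1, and put $r=x-z$ and $s=y-z$. Then $0\le s-r\le z$. With $S=|v-B|+|v-C|$, the triangle inequality gives the following bounds.

| Ballot | $2\lvert v-A\rvert$ is at most | $S$ is at least | $2\lvert v-A\rvert-\rho S$ is at most |
|---|---|---|---|
| $A$ last | $S+x+y$ | $z$ | $(3-\rho)z+r+s$ |
| $B\succ A\succ C$ | $S+z$ | $x$ | $(2-\rho)z-(\rho-1)r$ |
| $C\succ A\succ B$ | $S+z$ | $y$ | $(2-\rho)z-(\rho-1)s$ |
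| $A$ first | $S$ | $y$ | $(1-\rho)z-(\rho-1)s$ |

The last two rows have total share at least $N$. Averaging over the voters, we find that $2SC(A)-\rho\,(SC(B)+SC(C))$ is at most
$$(2-\rho+L-F)z+r\big[2L-(\rho-1)(1-L)\big]+(s-r)\big[L-(\rho-1)N\big].$$
The second term is nonpositive because $L\le t$. The third is at most $z(L-N)_+$. By (5), the total is at most zero. ∎
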